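# On a non-ergodic $O(1/k^2)$ convergence rate of the alternating direction method of multipliers for sums of convex functions of linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that the squared residual of the Douglas-Rachford alternating direction method of multipliers is $O(1/k)$ at the $k$-th iterate. For arbitrary convex problems this order is sharp. Without changing the method, we improve the bound to $(1+o(1))/k^2$ times the squared initial distance, provided that the objective is a sum of convex functions of linear forms, the constraint sets are polyhedra, and a KKT point exists. Once the matrices, linear forms and algorithmic parameters are fixed, the bound is uniform over all scalar functions and right-hand sides. We also give an explicit $O(1/k^2)$ bound that allows additional smooth and strongly convex terms. For block-separable problems under the usual full-rank conditions, the worst case is either $\Theta(1/k^2)$ or asymptotic to $1/(ek)$, and we determine exactly which case occurs.

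**Keywords.** Alternating direction method of multipliers, convergence rate, non-ergodic, monotropic programming, worst-case analysis.

## 1 Introduction

The alternating direction method of multipliers (ADM) of [11, 12] is a standard tool for the convex problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$, the functions $\theta_1,\theta_2$ are real-valued and convex, and the sets $\mathcal X,\mathcal Y$ are closed and convex. We consider the scheme studied by He and Yuan [14, 15]:

$$x^{k+1}\in\arg\min\big\{\theta_1(x)+\tfrac\beta2\|Ax+By^k-b-\tfrac1\beta\lambda^k\|^2+\tfrac12\|x-x^k\|_G^2\ \big|\ x\in\mathcal X\big\}, \tag{1.2a}$$

$$y^{k+1}\in\arg\min\big\{\theta_2(y)+\tfrac\beta2\|Ax^{k+1}+By-b-\tfrac1\beta\lambda^k\|^2\ \big|\ y\in\mathcal Y\big\}, \tag{1.2b}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b), \tag{1.2c}$$

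with $\beta>0$ and a symmetric matrix $G\succeq0$. Throughout, we assume that (1.1) has a KKT point $w^*=(x^*,y^*,\lambda^*)$ and that the subproblems are solvable. With $w^k=(x^k,y^k,\lambda^k)$ and $H=\mathrm{diag}(G,\beta B^TB,\beta^{-1}I)$, the main theorem of [15] is

$$\|w^k-w^{k+1}\|_H^2\le\frac{R^2}{k+1},\qquad R:=\|w^0-w^*\|_H. \tag{1.3}$$

This estimate has since been sharpened. Davis and Yin [8] obtained $o(1/k)$ on each fixed problem. Gu and Yang [13] found the exact factor $k^k/(k+1)^{k+1}$ for the underlying proximal point iteration. Two lines meeting at an angle of about $k^{-1/2}$ attain this factor [1]; see also [6].

The order $1/k^2$ can be reached by modifying the method with Halpern's anchoring [6, 17, 18]. Without modification, it is known for the proximal minimization of one function [5], for Douglas-Rachford splitting on the real line [8], and for splitting with a smooth term and a restricted step size [9]; see [19] for sharp objective bounds in the last case. Piecewise linear-quadratic problems enjoy linear convergence [21], with constants that depend on the objective and the right-hand sides.

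The purpose of this paper is to identify structure in (1.1) that forces the order $1/k^2$ for (1.2) itself. We write the objective and the set constraints as a sum of convex terms $\varphi_i(C_i(x,y))$ and attach a condition number $\chi\in[1,\infty]$ to this representation. It involves neither $b$ nor the particular functions $\varphi_i$. We prove that

$$\|w^k-w^{k+1}\|_H^2\le\min\Big\{\frac1k,\ \frac{(32\chi)^2}{k^2}\Big\}R^2,\qquad\forall\,k\ge1. \tag{1.4}$$

The number $\chi$ is finite, for all $A,B,G,\beta$, if each $\varphi_i$ is univariate, has a Lipschitz gradient, or is strongly convex. If all the $\varphi_i$ are univariate, the condition number disappears from the leading term:

$$\|w^k-w^{k+1}\|_H^2\le\big(1+\gamma k^{-1/9}\big)\frac{R^2}{k^2},\qquad\forall\,k\ge1, \tag{1.5}$$

where $\gamma$ depends only on $A,B,G,\beta$ and the $C_i$. The leading constant $1$ is best possible, and it matches the guarantee of Halpern acceleration. This class includes linear and convex quadratic programs, network flows with convex costs, the lasso, logistic regression, support vector machines and anisotropic total variation models.

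When $\chi=\infty$, the bound (1.4) gives nothing beyond (1.3). Section 7 shows that this is unavoidable for block-separable problems under the usual full-rank conditions.

## 2 Preliminaries

This section defines $\chi$ and collects the relations between the iterates that we need.

### 2.1 Notations

We write $u=(x,y)$ and $\theta(u)=\theta_1(x)+\theta_2(y)$. Let $\psi$ be $\theta$ plus the indicator function of $\mathcal X\times\mathcal Y$. A KKT point satisfies $Ax^*+By^*=b$ and $(A^T\lambda^*,B^T\lambda^*)\in\partial\psi(x^*,y^*)$. We denote the orthogonal projection onto $V$ by $\Pi_V$, the pseudo-inverse of $M$ by $M^\dagger$, and the Frobenius norm by $\|\cdot\|_F$. Set

$$K=\sqrt\beta\,(A\ \ B),\qquad \hat A=\begin{pmatrix}\sqrt\beta A\\G^{1/2}\end{pmatrix},\qquad E=(\hat A\ \ 0).$$

**Definition 2.1** *A pattern is a list of matrices $C_i\in\Re^{d_i\times(n_1+n_2)}$, $1\le i\le\ell$, each labelled general, smooth or strongly convex. Problem (1.1) has this pattern if there are closed proper convex functions $\varphi_i$ on $\Re^{d_i}$ with*

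$$\psi(u)=\sum_i\varphi_i(C_iu),\qquad\partial\psi(u)=\sum_iC_i^T\partial\varphi_i(C_iu),\qquad\forall\,u, \tag{2.1}$$

*such that $\nabla\varphi_i$ is $1$-Lipschitz for the smooth terms and $\varphi_i$ is $1$-strongly convex for the strongly convex terms.*

Other moduli are obtained by rescaling $C_i$. The second identity in (2.1) follows from the first whenever each $\varphi_i$ is a real-valued convex function plus the indicator of a polyhedron [20, Theorems 23.8 and 23.9]. Two kinds of patterns, with all labels general, are of particular interest.

- In a *scalar pattern*, every $C_i$ is a row. This covers all problems in which $\theta$ is a sum of real-valued convex functions of the forms $C_iu$ and $\mathcal X\times\mathcal Y$ is described by bounds on these forms.
- In a *block pattern*, the coordinates of $x$ and those of $y$ are partitioned into groups, and $C_i$ selects the $i$-th group. Every $\psi$ that is separable over the groups satisfies (2.1). In particular, every problem (1.1) has the block pattern with the two groups $x$ and $y$.

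Let $C$ be the matrix obtained by stacking the $C_i$. A product of subspaces $V=V_1\times\dots\times V_\ell$, with $V_i\subset\Re^{d_i}$, is *admissible* if $V_i=\Re^{d_i}$ for the smooth terms and $V_i=\{0\}$ for the strongly convex terms. Define

$$M_V=\begin{pmatrix}K\\\Pi_{V^\perp}C\end{pmatrix},\qquad\chi=1+\big(\|E\|^2+\|C\|^2\big)^{1/2}\sup_{V\text{ admissible}}\|M_V^\dagger\|. \tag{2.2}$$

**Proposition 2.1** *If the rank of $M_V$ depends only on the dimensions of the $V_i$, then $\chi<\infty$. This is the case when $d_i=1$ for every general term.*

**Proof.** For fixed dimensions, the admissible projections form a compact set, and the pseudo-inverse is continuous on matrices of constant rank. There are finitely many choices of dimensions. If every general term has $d_i=1$, the dimensions determine $V$. $\square$

For example, let $(A\ B)$ be totally unimodular, let $\psi$ be separable over the coordinates, and take $C=\sqrt\beta I$. Then $M_V/\sqrt\beta$ is totally unimodular, so its maximal nonsingular submatrices have inverses with entries in $\{0,\pm1\}$. Hence $\chi\le1+(n_1+n_2)(1+\|A^TA+G/\beta\|)^{1/2}$.

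### 2.2 Douglas-Rachford Form of (1.2)

We use the classical interpretation of ADM as a Douglas-Rachford, and hence proximal point, iteration [10]. Let $\mathcal I=\{1,2,\dots\}\cup\{*\}$, with the convention $*+1=*$. For $t\in\mathcal I\cup\{0\}$, put

$$u_t=\begin{pmatrix}x^{t+1}\\y^t\end{pmatrix},\qquad\mu_t=\frac{\lambda^t}{\sqrt\beta},\qquad z_t=\begin{pmatrix}\sqrt\beta By^t+\mu_t\\-G^{1/2}x^t\end{pmatrix},$$

$$v_t=z_t-z_{t+1},\qquad\rho_t=\|v_t\|,\qquad\xi_t=K^T\mu_t-E^Tv_t.$$

By (1.2c),

$$v_t=\begin{pmatrix}Ku_t-\sqrt\beta b\\G^{1/2}(x^{t+1}-x^t)\end{pmatrix},\qquad z_t=v_t-Eu_t+\begin{pmatrix}\mu_t+\sqrt\beta b\\0\end{pmatrix}. \tag{2.3}$$

The two components of $\xi_t$ are therefore

$$A^T\big[\lambda^t-\beta(Ax^{t+1}+By^t-b)\big]-G(x^{t+1}-x^t)\qquad\text{and}\qquad B^T\lambda^t.$$

The optimality conditions for $x^{t+1}$ and $y^t$ show that $\xi_t\in\partial\psi(u_t)$ for all $t\in\mathcal I$. For $t=0$, the $x$-part of this inclusion still holds.

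A *difference* is a finite linear combination of the terms of a sequence, with coefficients summing to zero. Given two sets of such coefficients, we apply them to each of our sequences and write the results as the two columns of a boldface matrix: $\mathbf z,\mathbf v,\mathbf u,\boldsymbol\mu,\boldsymbol\xi$, and so on. The constants in (2.3) cancel, so $\mathbf z^T\mathbf v=\mathbf v^T\mathbf v-(E\mathbf u)^T\mathbf v+\boldsymbol\mu^TK\mathbf u$. By the definition of $\xi_t$, this reads

$$\mathbf z^T\mathbf v=\mathbf v^T\mathbf v+\boldsymbol\xi^T\mathbf u+\mathbf v^TE\mathbf u-(E\mathbf u)^T\mathbf v. \tag{2.4}$$

Finally, let

$$D_{s,t}=\|z_s-z_t\|^2-\|z_{s+1}-z_{t+1}\|^2.$$

**Proposition 2.2** *For $s,t\in\mathcal I$, we have*

1) $D_{s,t}=\|v_s-v_t\|^2+2(\xi_s-\xi_t)^T(u_s-u_t)\ge\|v_s-v_t\|^2$;

2) $\|w^s-w^t\|_H\le\|z_s-z_t\|$;

3) $\|z_1-z_*\|\le R$.

**Proof.** We have $D_{s,t}=2(z_s-z_t)^T(v_s-v_t)-\|v_s-v_t\|^2$. The identity in 1) thus follows from a diagonal entry of (2.4), and the inequality from the monotonicity of $\partial\psi$. Next,

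$$\|z_s-z_t\|^2=\|w^s-w^t\|_H^2+2(\lambda^s-\lambda^t)^TB(y^s-y^t),$$

and the last term is non-negative by monotonicity in $y$. This proves 2). Both identities also hold for $(s,t)=(0,*)$, where monotonicity in $x$ gives $D_{0,*}\ge2(\lambda^0-\lambda^*)^TB(y^0-y^*)$. Subtracting this from the last display gives 3). $\square$

In particular,

$$\rho_t^2\le D_{t,*},\qquad\sum_{t\ge1}D_{t,*}\le R^2,\qquad\|v_t-v_{t+1}\|^2\le\rho_t^2-\rho_{t+1}^2\qquad(t\ge1). \tag{2.5}$$

Thus $\{\rho_t\}_{t\ge1}$ is non-increasing and $k\rho_k^2\le R^2$. This is the argument of [15]. The index is shifted by one because we impose no optimality condition on $(y^0,\lambda^0)$.

### 2.3 Sketch of Proof

In Sections 3 and 4, the problem has a pattern with $\chi<\infty$, and $\kappa:=\frac53\chi$. The analysis has four steps.

1). We prove the three-point inequality

$$(z_s+z_t-2z_j)^T(v_s-v_t)\le\kappa\,(D_{s,t}+D_{s,j}+D_{j,t}),\qquad\forall\,s,t,j\in\mathcal I. \tag{2.6}$$

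2). If $n\ge1$ and the points $z_t$, $t\ge n$, lie in a ball of radius $r$, we deduce the tail estimate

$$\sum_{t\ge n}\rho_t^2\le16\chi\,r\rho_n. \tag{2.7}$$

3). We derive (1.4) from (2.7).

4). For scalar patterns, we show that late residuals are approximate subgradients of one convex potential, and obtain (1.5).

Inequality (2.6) is a form of the angle-boundedness of Brézis and Browder [4]. It is classical that angle-bounded operators behave much like subdifferentials [2]; to our recollection, the $O(1/t)$ decay of the velocity of their flows is due to Baillon. Step 2) is a direct discrete version of that principle. The main point is that (1.2) satisfies (2.6). Condition numbers defined through submatrices, as $\chi$ is for scalar patterns, are familiar in linear programming; see [7] for their use in a first-order method.

## 3 Three-point Inequality

We prove (2.6) by means of two lemmas. For $t\in\mathcal I$, put $c_t=Cu_t$ and use (2.1) to choose $\eta_t$ with

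$$\xi_t=C^T\eta_t,\qquad\eta_{t,i}\in\partial\varphi_i(c_{t,i}),\quad1\le i\le\ell.$$

Let $Q$ be the $3\times2$ matrix with columns $(1,1,-2)^T/\sqrt6$ and $(1,-1,0)^T/\sqrt2$. Then $QQ^T=I-\frac13\mathbf 1\mathbf 1^T$. Hence, for $\mathbf f=(f_1\ f_2\ f_3)Q$ and $\mathbf g=(g_1\ g_2\ g_3)Q$,

$$\operatorname{tr}(\mathbf f^T\mathbf g)=\frac13\sum_{p<q}(f_p-f_q)^T(g_p-g_q). \tag{3.1}$$

The first lemma compares three points in the graph of a subdifferential with a set of the form $V\times V^\perp$.

**Lemma 3.1** *Form $\mathbf c$ and $\boldsymbol\eta$ with $Q$ from three indices in $\mathcal I$, and let $\tau=\operatorname{tr}(\mathbf c^T\boldsymbol\eta)$. Then there is an admissible $V$ such that*

$$\|\Pi_{V^\perp}\mathbf c\|_F^2+\|\Pi_V\boldsymbol\eta\|_F^2\le4\tau,\qquad\|\mathbf c^T\Pi_V\boldsymbol\eta\|_F+\|\mathbf c^T\Pi_{V^\perp}\boldsymbol\eta\|_F\le2\sqrt2\,\tau. \tag{3.2}$$

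**Proof.** Both inequalities can be summed over the terms of the pattern, so it suffices to treat one term $\varphi$. Call the three indices $1,2,3$, and let $\mathcal B$ be the matrix with entries

$$\mathcal B_{pq}=\varphi(c_p)-\varphi(c_q)-\eta_q^T(c_p-c_q)\ge0.$$

By (3.1), these entries sum to $3\tau$. The columns of $Q$ sum to zero, so $\mathbf c^T\boldsymbol\eta=-Q^T\mathcal BQ$. Since each row of $Q$ has squared norm $2/3$,

$$\|\mathbf c^T\boldsymbol\eta\|_F\le2\tau. \tag{3.3}$$

For a smooth term, cocoercivity of $\nabla\varphi$ and (3.1) give $\|\boldsymbol\eta\|_F^2\le\tau$. For a strongly convex term, we similarly get $\|\mathbf c\|_F^2\le\tau$. Together with (3.3), this settles both cases.

For a general term, let $V$ be spanned by the eigenvectors of $\mathbf c\mathbf c^T-\boldsymbol\eta\boldsymbol\eta^T$ with non-negative eigenvalues. Put $X_1=\Pi_V\mathbf c$, $X_2=\Pi_{V^\perp}\mathbf c$, $Y_1=\Pi_V\boldsymbol\eta$ and $Y_2=\Pi_{V^\perp}\boldsymbol\eta$. Then

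$$X_1X_2^T=Y_1Y_2^T,\qquad Y_1Y_1^T\preceq X_1X_1^T,\qquad X_2X_2^T\preceq Y_2Y_2^T.$$

Let $\alpha_p=\|X_p^TY_p\|_F$. The two summands in $\mathbf c^T\boldsymbol\eta=X_1^TY_1+X_2^TY_2$ have the inner product

$$\operatorname{tr}(Y_1^TX_1X_2^TY_2)=\operatorname{tr}(Y_1^TY_1Y_2^TY_2)\ge0.$$

So (3.3) gives $\alpha_1^2+\alpha_2^2\le4\tau^2$, and hence $\alpha_1+\alpha_2\le2\sqrt2\tau$. As $Y_1$ has rank at most two,

$$\|Y_1\|_F^4\le2\operatorname{tr}\big((Y_1Y_1^T)^2\big)\le2\operatorname{tr}(X_1X_1^TY_1Y_1^T)=2\alpha_1^2.$$

In the same way, $\|X_2\|_F^4\le2\alpha_2^2$. Therefore $\|X_2\|_F^2+\|Y_1\|_F^2\le\sqrt2(\alpha_1+\alpha_2)\le4\tau$. $\square$

The second lemma controls the last two terms of (2.4), which are skew-symmetric together and allow the iterates to rotate.

**Lemma 3.2** *For any two differences with indices in $\mathcal I$ and any admissible $V$, we have*

$$\mathbf z^T\mathbf v=\mathbf v^T\mathbf v+\mathbf c^T\Pi_V\boldsymbol\eta+\boldsymbol\eta^T\Pi_{V^\perp}\mathbf c+N^T-N, \tag{3.4}$$

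*where the $2\times2$ matrix $N$ satisfies*

$$\|N\|_F\le(\chi-1)\Big(\|\mathbf v\|_F^2+\tfrac12\|\Pi_{V^\perp}\mathbf c\|_F^2+\tfrac12\|\Pi_V\boldsymbol\eta\|_F^2\Big). \tag{3.5}$$

**Proof.** Write $\mathbf u=\mathbf u^0+\mathbf u^1$ with $\mathbf u^1=M_V^\dagger M_V\mathbf u$. Then $K\mathbf u^0=0$ and $C\mathbf u^0=\Pi_V(\mathbf c-C\mathbf u^1)$. Since $K\mathbf u$ is the upper block of $\mathbf v$,

$$\|\mathbf u^1\|_F\le\|M_V^\dagger\|\big(\|\mathbf v\|_F^2+\|\Pi_{V^\perp}\mathbf c\|_F^2\big)^{1/2}. \tag{3.6}$$

From $E^T\mathbf v=K^T\boldsymbol\mu-C^T\boldsymbol\eta$, we get

$$(E\mathbf u^0)^T\mathbf v=-(C\mathbf u^0)^T\boldsymbol\eta=-\mathbf c^T\Pi_V\boldsymbol\eta+(C\mathbf u^1)^T\Pi_V\boldsymbol\eta.$$

Consequently,

$$(E\mathbf u)^T\mathbf v=-\mathbf c^T\Pi_V\boldsymbol\eta+N,\qquad N:=\begin{pmatrix}E\mathbf u^1\\C\mathbf u^1\end{pmatrix}^T\begin{pmatrix}\mathbf v\\\Pi_V\boldsymbol\eta\end{pmatrix}.$$

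Inserting this identity, its transpose and $\boldsymbol\xi^T\mathbf u=\boldsymbol\eta^T\mathbf c$ into (2.4) gives (3.4). The bound (3.5) follows from (3.6), (2.2) and the arithmetic-geometric mean inequality. $\square$

**Theorem 3.1** *If (1.1) has a pattern with $\chi<\infty$, then (2.6) holds.*

**Proof.** Form the differences with $Q$ from the indices $(s,t,j)$, and take $V$ from Lemma 3.1. By (3.1) and Proposition 2.2,

$$T:=\|\mathbf v\|_F^2+2\tau=\tfrac13(D_{s,t}+D_{s,j}+D_{j,t}).$$

By (3.2) and (3.5), $\|N\|_F\le(\chi-1)T$. The $(1,2)$ entry of the right-hand side of (3.4) is therefore at most

$$\tfrac12\|\mathbf v\|_F^2+2\sqrt2\,\tau+\sqrt2\|N\|_F\le\sqrt2\,\chi T.$$

The $(1,2)$ entry of $\mathbf z^T\mathbf v$ is the left-hand side of (2.6) divided by $\sqrt{12}$. Since $\sqrt{24}<5$, the assertion follows. $\square$

## 4 Tail Estimate

This section proves (2.7). Fix $n\ge1$, and suppose that the points $z_t$, $t\ge n$, lie in a ball of radius $r$. We may assume $r\rho_n>0$, since otherwise both sides of (2.7) vanish. For $p\ge0$ and $t\ge n$, the monotonicity of $\{\rho_t\}$ and telescoping give

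$$\|z_t-z_{t+p}\|\le\min\{p\rho_n,2r\},\qquad\sum_{t\ge n}D_{t,t+p}\le\min\{p^2\rho_n^2,4r^2\}. \tag{4.1}$$

For an integer $L\ge1$, let $\delta_L=\min\{L\rho_n^2,\ 6r^2/L\}$. We first bound the second differences of $\{z_t\}$ at every scale.

**Lemma 4.1** *For every $L\ge1$, we have*

$$\sum_{t\ge n}\|z_t-2z_{t+L}+z_{t+2L}\|^2\le4\kappa L^2\delta_L. \tag{4.2}$$

**Proof.** Let $j\ge n+L$ and $\Delta_p=z_{j-p}-2z_j+z_{j+p}$, so that $\Delta_0=0$. For $0\le p<L$, put $s=j-p-1$ and $t=j+p$. Then

$$\Delta_{p+1}-\Delta_p=v_s-v_t,\qquad\Delta_{p+1}+\Delta_p=2(z_s+z_t-2z_j)-(v_s+v_t).$$

Taking the inner product of these vectors, and using (2.6) and $\rho_s\ge\rho_t$, we obtain

$$\|\Delta_{p+1}\|^2-\|\Delta_p\|^2\le2\kappa\,(D_{s,t}+D_{s,j}+D_{j,t}).$$

Now sum over $p$ and $j$, and apply (4.1) with the lags $2p+1$, $p+1$ and $p$. Since

$$\sum_{p=0}^{L-1}\big[(2p+1)^2+(p+1)^2+p^2\big]=2L^3,$$

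the total is at most $2\kappa\min\{2L^3\rho_n^2,\ 12Lr^2\}=4\kappa L^2\delta_L$. $\square$

**Theorem 4.1** *If (1.1) has a pattern with $\chi<\infty$, then (2.7) holds.*

**Proof.** Consider the moving averages

$$\bar v_t^L=\frac1L\sum_{p=0}^{L-1}v_{t+p}=\frac{z_t-z_{t+L}}L,\qquad a_L=\sum_{t\ge n}\|\bar v_t^L\|^2.$$

The left-hand side of (2.7) is $a_1$, which is finite by (2.5). Averaging has norm at most one on square-summable sequences, and the averages of a finitely supported sequence tend to zero in that norm. By density, $a_L\to0$ as $L\to\infty$.

The parallelogram law gives

$$\|\bar v_t^L\|^2+\|\bar v_{t+L}^L\|^2=2\|\bar v_t^{2L}\|^2+\tfrac12\|\bar v_t^L-\bar v_{t+L}^L\|^2.$$

Summing over $t\ge n$, and using (4.1) and (4.2), we find

$$a_L-a_{2L}=\frac12\sum_{t=n}^{n+L-1}\|\bar v_t^L\|^2+\frac14\sum_{t\ge n}\|\bar v_t^L-\bar v_{t+L}^L\|^2\le\Big(\frac12+\kappa\Big)\delta_L.$$

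Hence $a_1\le(\frac12+\kappa)\sum_{j\ge0}\delta_{2^j}$.

Put $h_j=2^j\rho_n/(\sqrt6r)$ for $j\in\mathbb Z$, and let $h$ be the member of this sequence in $(\frac12,1]$. Then

$$\sum_{j\ge0}\delta_{2^j}\le\sqrt6\,r\rho_n\sum_{j\in\mathbb Z}\min\{h_j,h_j^{-1}\}=\sqrt6\,r\rho_n\,(2h+h^{-1})\le3\sqrt6\,r\rho_n.$$

Finally, $3\sqrt6\,(\frac12+\frac53\chi)\le16\chi$ because $\chi\ge1$. $\square$

## 5 Non-ergodic Convergence Rate

We can now prove the improved rate.

**Theorem 5.1** *Let (1.1) have a pattern with condition number $\chi\in[1,\infty]$, and let $\{w^k\}$ be generated by (1.2) from any $w^0$. Then (1.4) holds for every KKT point $w^*$. If $\chi<\infty$, then also $\|w^k-w^{k+1}\|_H^2=o(1/k^2)$ on each fixed problem.*

**Proof.** By Proposition 2.2, it suffices to bound $\rho_k$. The bound $\rho_k^2\le R^2/k$ was noted after (2.5), so assume $\chi<\infty$.

Take $n$ and $r$ as in (2.7), and put $\Gamma=16\chi r$ and $\mathcal E_t=\sum_{j\ge t}\rho_j^2$. For $t\ge n$, Theorem 4.1 gives $\rho_t^2\le\mathcal E_t\le\Gamma\rho_t$. In particular, $\mathcal E_n\le\Gamma^2$. Moreover, as long as $\mathcal E_{t+1}>0$,

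$$\frac1{\mathcal E_{t+1}}-\frac1{\mathcal E_t}=\frac{\rho_t^2}{\mathcal E_t\mathcal E_{t+1}}\ge\frac1{\Gamma^2}.$$

Therefore $\mathcal E_{n+i-1}\le\Gamma^2/i$ for all $i\ge1$. Given $j\ge1$, take $i=\lceil j/2\rceil$. Then $(j-i+1)\rho_{n+j-1}^2\le\mathcal E_{n+i-1}$ and $i(j-i+1)\ge j^2/4$, so

$$\rho_{n+j-1}\le\frac{32\chi r}j. \tag{5.1}$$

By (2.5) and Proposition 2.2, we may take $n=1$ and $r=R$. This proves (1.4).

For the last assertion, let $z_{t_j}\to\bar z$ be a convergent subsequence. Since $v_t\to0$, also $z_{t_j+1}\to\bar z$. Passing to the limit in $D_{s,t_j}\ge0$ shows that $\|z_s-\bar z\|$ is non-increasing, so $z_s\to\bar z$. Thus (5.1) applies with $n=\lceil k/2\rceil$, $j=k-n+1$ and $r=\|z_n-\bar z\|\to0$. $\square$

The question that motivated [15] was whether the ergodic $O(1/k)$ estimate of [14] holds without averaging. For the error measure of [14], the bound (1.3) yields only $O(1/\sqrt k)$. Theorem 5.1 gives the full order when $\chi<\infty$. As in those papers, let

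$$F(w)=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\Ax+By-b\end{pmatrix},\qquad\tilde w^k=\begin{pmatrix}x^{k+1}\\y^{k+1}\\\lambda^k-\beta(Ax^{k+1}+By^k-b)\end{pmatrix},\qquad\tilde u^k=\begin{pmatrix}x^{k+1}\\y^{k+1}\end{pmatrix}.$$

**Corollary 5.1** *Let $\chi<\infty$, $k\ge1$ and $\varepsilon_k=32\chi R/k$. For all $w\in\mathcal X\times\mathcal Y\times\Re^m$, we have*

$$\theta(\tilde u^k)-\theta(u)+(\tilde w^k-w)^TF(w)\le\big(2R+\|w-w^*\|_H\big)\varepsilon_k. \tag{5.2}$$

*Moreover,*

$$\|Ax^{k+1}+By^{k+1}-b\|\le\frac{\varepsilon_k}{\sqrt\beta},\qquad|\theta(\tilde u^k)-\theta(x^*,y^*)|\le\Big(2R+\frac{\|\lambda^*\|}{\sqrt\beta}\Big)\varepsilon_k.$$

**Proof.** By [15, Lemma 4.1 and (4.1)], which restate the optimality conditions of (1.2), the left-hand side of (5.2) is at most $(\tilde w^k-w)^TH(w^k-w^{k+1})$. We have $\|\tilde w^k-w^{k+1}\|_H=\sqrt\beta\|B(y^k-y^{k+1})\|\le R$ and $\|w^{k+1}-w^*\|_H\le R$. So (5.2) follows from (1.4).

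The feasibility bound follows from (1.2c) and (1.4). For $w=w^*$, the left-hand side of (5.2) equals

$$\theta(\tilde u^k)-\theta(x^*,y^*)-(\lambda^*)^T(Ax^{k+1}+By^{k+1}-b),$$

which is non-negative. This gives the objective bound. $\square$

## 6 Asymptotic Constant

In this section the pattern is scalar, so $\chi<\infty$. All constants, including those in $O(\cdot)$, depend only on $A,B,G,\beta$ and $C$. Two lemmas prepare the proof of (1.5).

**Lemma 6.1** *There is a constant $\gamma_0$ such that, for all $s,t\in\mathcal I$ and all $i$,*

$$\min\big\{|c_{s,i}-c_{t,i}|,\ |\eta_{s,i}-\eta_{t,i}|\big\}\le\gamma_0\|v_s-v_t\|.$$

**Proof.** For $\sigma\in\{-1,1\}^\ell$, consider the linear system in $(u,\eta,\mu)$

$$Ku=0,\qquad C^T\eta=K^T\mu,\qquad\sigma_iC_iu\ge0,\quad\sigma_i\eta_i\ge0\quad(1\le i\le\ell).$$

At any solution, the products $\eta_i\,C_iu$ are non-negative and sum to $\mu^TKu=0$. So each of them vanishes.

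Since each $\partial\varphi_i$ is monotone, the triple $(u_s-u_t,\eta_s-\eta_t,\mu_s-\mu_t)$ satisfies the inequalities for some $\sigma$. It violates the two equations by at most $\|v_s-v_t\|$ and $\|E\|\|v_s-v_t\|$, respectively. Hoffman's theorem [16] bounds the distance to the solution set of a consistent linear system by a constant, depending only on its matrix, times the violation. The triple is therefore within $O(\|v_s-v_t\|)$ of a solution. There are finitely many $\sigma$, and the assertion follows. $\square$

**Lemma 6.2** *There is a constant $\gamma_1$ with the following property. For $1\le n\le k$ and $\mathcal J=\{n,\dots,k\}\cup\{*\}$, there are numbers $\Phi_t\ge0$, $t\in\mathcal J$, such that $\Phi_*=0$ and*

$$\Phi_s\ge\Phi_t+v_t^T(z_s-z_t)-\gamma_1\rho_n^2,\qquad\forall\,s,t\in\mathcal J. \tag{6.1}$$

**Proof.** Fix $i$. The points $(c_{t,i},\eta_{t,i})$, $t\in\mathcal J$, lie on a monotone graph in the plane, so they are totally ordered componentwise. Apply Lemma 6.1 to the smallest and the largest of them. As $\|v_t\|\le\rho_n$ on $\mathcal J$, at least one of the two coordinates varies by at most $2\gamma_0\rho_n$ over all of $\mathcal J$.

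Let $P$ be the set of $i$ for which this holds for $\eta_{t,i}$, and let $V$ be the coordinate subspace indexed by $P$. Apply Lemma 3.2 to the two differences "$s$ minus $t$" and "$t$ minus $*$". The matrices $\mathbf v$, $\Pi_{V^\perp}\mathbf c$ and $\Pi_V\boldsymbol\eta$ are all $O(\rho_n)$. Since $v_*=0$, the $(1,2)$ entry of (3.4) gives

$$v_t^T(z_s-z_t)=\sum_{i\in P}(\eta_{t,i}-\eta_{*,i})(c_{s,i}-c_{t,i})+\sum_{i\notin P}(c_{t,i}-c_{*,i})(\eta_{s,i}-\eta_{t,i})+O(\rho_n^2). \tag{6.2}$$

With $\varphi_i^*$ the conjugate of $\varphi_i$, define

$$\begin{aligned}\Phi_t={}&\sum_{i\in P}\big[\varphi_i(c_{t,i})-\varphi_i(c_{*,i})-\eta_{*,i}(c_{t,i}-c_{*,i})\big]\\&+\sum_{i\notin P}\big[\varphi_i^*(\eta_{t,i})-\varphi_i^*(\eta_{*,i})-c_{*,i}(\eta_{t,i}-\eta_{*,i})\big].\end{aligned}$$

We have $\eta_{t,i}\in\partial\varphi_i(c_{t,i})$ and $c_{t,i}\in\partial\varphi_i^*(\eta_{t,i})$. The subgradient inequalities show that $\Phi_t\ge0$, and that $\Phi_s-\Phi_t$ is at least the total of the two sums in (6.2). This proves (6.1). $\square$

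It remains to adapt the classical argument for proximal minimization [5] to the error term in (6.1).

**Theorem 6.1** *If (1.1) has a scalar pattern, then (1.5) holds for every $w^0$ and every KKT point $w^*$, with $\gamma$ depending only on $A,B,G,\beta$ and $C$.*

**Proof.** Put $n=\lceil k^{8/9}\rceil$ and $L=\lceil k^{1/3}\rceil$. We may assume $n\le k/2$, since Theorem 5.1 covers the finitely many other values of $k$.

Taking $s=*$ in (6.1) gives

$$\Phi_t\le v_t^T(z_t-z_*)+\gamma_1\rho_n^2=\tfrac12(D_{t,*}+\rho_t^2)+\gamma_1\rho_n^2.$$

Hence, by (2.5),

$$\sum_{t=n}^k\Phi_t\le\tfrac12R^2+O(k)\rho_n^2. \tag{6.3}$$

Next, let $n\le t\le j<t+L\le k$. By (2.5) and the Cauchy-Schwarz inequality, $\|v_j-v_{t+L}\|^2\le L(\rho_t^2-\rho_{t+L}^2)$. Therefore

$$v_{t+L}^Tv_j\ge\rho_k^2-\tfrac12L(\rho_t^2-\rho_{t+L}^2).$$

Summing over $j$ and using (6.1) for the pair $(t,t+L)$, we obtain

$$\Phi_t-\Phi_{t+L}\ge L\rho_k^2-\tfrac12L^2(\rho_t^2-\rho_{t+L}^2)-\gamma_1\rho_n^2.$$

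For any $t$ with $n\le t\le k$, add these inequalities over the $\lfloor(k-t)/L\rfloor$ consecutive intervals starting at $t$. Since $\Phi\ge0$,

$$\Phi_t\ge(k-t)\rho_k^2-\Big(L+\frac{L^2}2+\frac{\gamma_1k}L\Big)\rho_n^2=(k-t)\rho_k^2-O(k^{2/3})\rho_n^2.$$

Summing over $t$ and comparing with (6.3) gives

$$(k-n)^2\rho_k^2\le R^2+O(k^{5/3})\rho_n^2.$$

By (5.1), $\rho_n^2\le(32\chi R/n)^2=O(k^{-16/9})R^2$. Also $k^2/(k-n)^2=1+O(k^{-1/9})$. Thus $k^2\rho_k^2\le(1+O(k^{-1/9}))R^2$, and Proposition 2.2 completes the proof. $\square$

## 7 Sharpness

Fix $A,B,G,\beta$ and a block pattern. Let $\omega_k$ be the supremum of $\|w^k-w^{k+1}\|_H^2/R^2$ over all $b$, all problems with this pattern, all runs of (1.2), and all KKT points with $R>0$.

We call a group of coordinates *coupled* if its columns in $K$ are not all zero and some vector in $\ker K$ is nonzero on it. A group thus fails to be coupled only if it is absent from the equation $Ax+By=b$ or is completely determined by it. For the constraint $x-y=0$, every group is coupled.

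The slow instances come from the known rotation of Douglas-Rachford iterates between two subspaces [1, 3]. We verify it in the form needed for (1.2).

**Lemma 7.1** *Let $\theta=0$ and $b=0$, let $\mathcal X,\mathcal Y$ be subspaces, and put $S_1=\hat A\mathcal X$ and $S_2=B\mathcal Y\times\Re^{n_1}$. Suppose that $\Pi_{S_2}\Pi_{S_1}\Pi_{S_2}$ has the eigenvalue $k/(k+1)$, where $k\ge1$. Then, with $w^*=0$, some starting point has $R=1$ and*

$$\|w^k-w^{k+1}\|_H^2=\frac{k^k}{(k+1)^{k+1}}.$$

**Proof.** Write the eigenvalue as $\cos^2\vartheta$ with $0<\vartheta<\pi/2$, and let $e_1\in S_2$ be a unit eigenvector. Then

$$\Pi_{S_1}e_1=\cos\vartheta\,(\cos\vartheta\,e_1+\sin\vartheta\,e_2)$$

for a unit vector $e_2\in S_2^\perp$. Applying $\Pi_{S_1}$ again gives $\Pi_{S_1}e_2=\tan\vartheta\,\Pi_{S_1}e_1$.

Start from $x^0=0$, $y^0=0$ and $(\mu_0,0)=e_2$, so that $R=1$. Write $z_t=p_t+q_t$ with $q_t=(\mu_t,0)$. Then $p_t\in S_2$, and (1.2b) and (1.2c) keep $q_t$ in $S_2^\perp$. In particular, $\|w^t-w^{t+1}\|_H=\rho_t$.

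Step (1.2a) minimizes $\|\hat Ax+p_t-q_t\|$ over $\mathcal X$. By (2.3),

$$z_{t+1}=q_t+\Pi_{S_1}(p_t-q_t).$$

On the span of $e_1$ and $e_2$, this map is $\cos\vartheta$ times the rotation by $\vartheta$. Hence $\rho_k^2=\sin^2\vartheta\cos^{2k}\vartheta$, as claimed. $\square$

**Theorem 7.1** *Let $B\neq0$.*

1) *If every group consists of one coordinate, then $k^2\omega_k\to1$.*

2) *If every coupled group consists of one coordinate, then $\chi<\infty$ and $\omega_k=\Theta(1/k^2)$.*

3) *If some coupled group has at least two coordinates, and $\beta A^TA+G$ and $B^TB$ are positive definite, then $k\omega_k\to1/e$.*

**Proof.** We begin with a lower bound valid for every block pattern. Let $\mathbf e$ be a coordinate vector with $g=B\mathbf e\ne0$, and take

$$\mathcal X=\{0\},\quad\mathcal Y=\{a\mathbf e\mid0\le a\le1\},\quad b=g,\quad\theta_1=0,\quad\theta_2(y)=(k+1)\beta\|g\|^2\,\mathbf e^Ty.$$

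Then $w^*=(0,\mathbf e,(k+1)\beta g)$ is a KKT point. Starting from $w^0=0$, we have $w^t=(0,0,t\beta g)$ for $t\le k+1$. Indeed, at step $t\le k$, the derivative of the objective in (1.2b) with respect to $a$, at $a=0$, is $(k-t)\beta\|g\|^2\ge0$. Therefore

$$\omega_k\ge\frac1{(k+1)^2+1}. \tag{7.1}$$

Assertion 1) follows from (7.1) and Theorem 6.1.

For 2), note that $\ker M_V=V\cap\ker K$. If the columns of the $i$-th group vanish, then $V_i$ is a direct summand of this kernel. If $\ker K$ vanishes on the group, then $V_i$ does not affect the kernel. Every other $V_i$ is a subspace of $\Re$ and is determined by its dimension. So Proposition 2.1 applies, and 2) follows from Theorem 5.1 and (7.1).

For 3), let the $i$-th group be coupled, with $d_i\ge2$. For a product $V'$ of subspaces of the other groups, let $S(V')$ be the projection of $\ker K\cap(\Re^{d_i}\times V')$ onto $\Re^{d_i}$. By the definition of a coupled group, $S(V')\ne\Re^{d_i}$ when $V'=\{0\}$, and $S(V')\neq\{0\}$ when $V'$ is the whole space. Enlarging one factor of $V'$ by one dimension increases $\dim S(V')$ by at most one. Hence we can fix $V'$ with $0<\dim S(V')<d_i$.

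Rotate a line $V_i$ continuously from a position inside $S(V')$ to a position outside it, and define $\mathcal X\times\mathcal Y=V_i\times V'$. The dimension of $\ker K\cap(\mathcal X\times\mathcal Y)$ is $h+1$ at the start and $h$ at the end, for some $h\ge0$.

The matrices $\hat A$ and $B$ are injective. So the projections onto the subspaces $S_1,S_2$ of Lemma 7.1 vary continuously, and $(x,y)\mapsto\hat Ax$ maps $\ker K\cap(\mathcal X\times\mathcal Y)$ bijectively onto $S_1\cap S_2$. The latter is the eigenspace of $\Pi_{S_2}\Pi_{S_1}\Pi_{S_2}$ for the eigenvalue $1$. The $(h+1)$-st largest eigenvalue therefore moves continuously from $1$ to a smaller value, and it passes through $k/(k+1)$ for every large $k$. Lemma 7.1 gives $\omega_k\ge k^k/(k+1)^{k+1}$ for these $k$.

For the matching upper bound, Proposition 2.2 shows that $\{(z_{t+1},v_t)\mid t\in\mathcal I\}$ is a monotone set. Extend it to a maximal monotone operator. Then $\{z_t\}_{t\ge1}$ is a proximal point sequence for this operator, and $z_*$ is a zero. For every such sequence, the theorem of Gu and Yang [13] states that

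$$\|z_k-z_{k+1}\|^2\le\frac{(k-1)^{k-1}}{k^k}\|z_1-z_*\|^2,\qquad k\ge2.$$

Thus $\omega_k\le(k-1)^{k-1}/k^k$. Both bounds are asymptotic to $1/(ek)$. $\square$

The quadratic dependence on $\chi$ in (1.4) is also necessary. Take $A=(\cos\vartheta,\sin\vartheta)^T$, $B=(1,0)^T$, $G=0$, $\beta=1$, $C=I$ and $\mathcal X=\mathcal Y=\Re$, with $0<\vartheta<\pi/2$. Then $\chi=1+1/\sin(\vartheta/2)\le3/\sin\vartheta$. For $\sin^2\vartheta=1/(k+1)$, Lemma 7.1 provides a run with

$$\|w^k-w^{k+1}\|_H^2\ge\frac{R^2}{e(k+1)}\ge\frac{\chi^2R^2}{9e(k+1)^2}.$$

At this iteration, both terms of the minimum in (1.4) are attained up to absolute constants.

## References

[1] H. Abbaszadehpeivasti and M. Zamani, *On the convergence rate of the Douglas-Rachford splitting algorithm*, arXiv:2509.06676, 2025.

[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137-150.

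[3] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, *The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014), pp. 63-79.

[4] H. Brézis and F. E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., 18 (1975), pp. 115-147.

[5] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329-345.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026.

[7] R. Cole, C. Hertrich, Y. Tao and L. A. Végh, *A first order method for linear programming parameterized by circuit imbalance*, in Integer Programming and Combinatorial Optimization, Springer, 2024.

[8] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115-163.

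[9] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions*, Math. Oper. Res., 42 (2017), pp. 783-805.

[10] J. Eckstein and D. P. Bertsekas, *On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293-318.

[11] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17-40.

[12] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, R.A.I.R.O., R2 (1975), pp. 41-76.

[13] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30 (2020), pp. 1905-1921.

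[14] B. S. He and X. M. Yuan, *On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700-709.

[15] B. S. He and X. M. Yuan, *On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567-577. Numbering refers to the preprint of January 16, 2012.

[16] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263-265.

[17] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57-87.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405-418.

[19] K. Liu and J. Hu, *Sharp last-iterate objective bounds for Douglas-Rachford splitting*, arXiv:2612.01305, 2026.

[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

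[21] W. H. Yang and D. Han, *Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems*, SIAM J. Numer. Anal., 54 (2016), pp. 625-640.
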